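# When Can Counterfactual Mean-Variance Optimization Do Without a Constraint Qualification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Mishler and Zubizarreta estimate an optimal counterfactual allocation by solving a quadratic program with doubly robust coefficients. They state a convergence rate that requires no constraint qualification. We determine when any estimator can deliver such a guarantee.

We take a fixed number of bounded outcomes with unrestricted regression functions, and any class of covariate–treatment laws with strict overlap and uniformly bounded covariate densities. The long-only allocation with a return floor is then consistently estimable at every feasible law if and only if the mean inverse propensity score has a consistent upper confidence bound. When it does, a modified estimator attains the doubly robust rate. For a uniform covariate, the condition holds if the propensity score takes two known values and fails if it may take three.

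For a fixed covariate law and a closed, convex, noncompact class of propensity scores, we also prove a lower bound at a single fixed law. It shows that the doubly robust rate is attainable exactly when the solution map is pointwise Lipschitz. It also shows that no consistent covariance estimator improves on the unshrunk one at all laws with given moments, even if the shrinkage target is correct.

Finally, take uniform $d$-dimensional covariates and $s$-Hölder nuisance functions with $s<d/4$. Consistency at every feasible law then forces failure along certain smooth laws whose return floor has slack $o(n^{-4s/(4s+d)})$. The exponent is sharp for these laws.

## 1 Introduction

Counterfactual mean-variance optimization chooses an allocation for a world in which a treatment is set to a given level. Its objective and its constraints both involve moments that must be estimated from confounded data. Kim, Mishler and Zubizarreta (2022), henceforth KMZ, insert doubly robust estimates of these moments into the program. Their Theorem 3.1 states that the solution has error $O_{\mathbb P}(r_n\vee n^{-1/2})$, where $r_n$ is a product of nuisance errors. The only condition it places on the program is a positive definite covariance matrix.

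Estimated constraints can make the solution discontinuous in the moments, and the plug-in estimator then fails. In ordinary stochastic programming the remedy is to regularize at a level that vanishes more slowly than the sampling error. A doubly robust estimate also has a bias of unknown size. We show that this can make the failure irreparable, and we characterize when it does.

### 1.1 Related Work

Kim (2025) analyzes counterfactual programs under linear independence and strict complementarity conditions. Voronin (2025) estimates the value of a linear program without a constraint qualification, starting from root-$n$ estimates of its coefficients. In deterministic inverse problems, Bakushinskii (1984) showed that convergent regularization requires knowledge of the noise level. Independent repeated measurements remove this obstruction, because they reveal that level (Harrach et al. 2020). Our results show that confounding can restore it with i.i.d. data.

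The product of nuisance errors is minimax optimal for a broad class of functionals in structure-agnostic models (Balakrishnan et al. 2023; Jin and Syrgkanis 2025). Those bounds hold the nuisance estimates fixed and let the unfavorable law change with $n$. They do not address pointwise statements such as that of KMZ. Ritov and Bickel (1990) and Robins and Ritov (1997) established slow rates for regular functionals, which nevertheless remain consistently estimable. Liu et al. (2020) give tests that can detect a large doubly robust bias but cannot confirm a small one. This resembles the one-sided inference of Donoho (1988).

We use several existing ideas:

- Topological conditions for consistent testing are due to Le Cam and Schwartz (1960), Dembo and Peres (1994) and Ermakov (2017).
- Successive perturbations that produce one unfavorable law appear in Ritov and Bickel (1990) and Devroye and Lugosi (2002).
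- Our modified estimator is a version of Hodges' thresholding device.
- Our Hölder bounds adapt the mixtures of Robins et al. (2009) and the risk estimate of Robins and van der Vaart (2006).

### 1.2 Contribution and Outline

Section 2 gives the model, which has a fixed number of bounded outcomes, strict overlap and bounded covariate densities. Section 3 contains three results. The first is a necessary and sufficient condition on the class of covariate–treatment laws for dropping the constraint qualification, when outcome regressions are unrestricted. The second is a lower bound at a fixed law, for closed, convex, noncompact propensity classes and any consistent learners. The third is the cost of dropping the qualification under Hölder smoothness with uniform covariates. Section 4 applies the second result to covariance shrinkage, and Section 5 discusses limitations. Proofs are in the supplementary material.

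## 2 Problem Formulation

We observe $2n$ independent copies of $Z=(Y,A,X)\sim\mathbb P$, with $Y\in[-1,1]^k$, $A\in\{0,1\}$ and $X\in\mathbb R^d$. The dimension $k\ge2$ and the treatment level $a$ are fixed. We assume $Y=Y^a$ when $A=a$, and $A\perp Y^a\mid X$. Write
$$
\Phi(y)=\big((y_i)_i,(y_iy_j)_{i\le j}\big)\in\mathbb R^p,\qquad \theta=\mathbb E\,\Phi(Y^a),
$$
$$
\pi(x)=\mathbb P(A=a\mid X=x),\qquad \eta(x)=\mathbb E\{\Phi(Y)\mid X=x,A=a\}.
$$
The vector $\theta$ determines the counterfactual mean $m^a$ and covariance $\Sigma^a$. For fixed $\lambda\ge0$, the target is
$$
w^*=g(\theta)=\arg\min\Big\{\tfrac12w^\top\Sigma^aw-\lambda w^\top m^a:\ B(\theta)w\le c(\theta)\Big\},\tag{1}
$$
where the entries of $B$ and $c$ are known polynomials. The *default constraints* of KMZ are
$$
w\ge0,\qquad \mathbf 1^\top w=1,\qquad w^\top m^a\ge r_{\min}.\tag{2}
$$
We fix $r_{\min}\in(-1,1)$ and call $\max_i m_i^a-r_{\min}$ the *slack*. Positive slack is Slater's constraint qualification.

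Call the law $G$ of $(X,A)$ the *design*. Fix a probability measure $\nu$ on $\mathbb R^d$ and constants $K\ge1$ and $\epsilon\in(0,1/4]$. The model $\mathcal P(\mathcal G)$ is defined by two conditions.

- **(M1)** The design lies in a given nonempty class $\mathcal G$. Under every design in $\mathcal G$, $X$ has a $\nu$-density $f\le K$, and $\epsilon\le\pi\le1-\epsilon$.
- **(M2)** Given $X=x$, $Y^a$ has a density $q(y\mid x)$ relative to the uniform law $Q$ on $[-1,1]^k$. It is bounded above and away from zero, by constants that may depend on $\mathbb P$.

Condition (M2) makes $\Sigma^a$ positive definite and imposes no regularity in $x$. Define the bounded function
$$
T(y)=\operatorname{cov}_Q(\Phi)^{-1}\{\Phi(y)-Q\Phi\}.
$$
Adding $u(x)^\top T(y)$ to $q$, for uniformly small $u$, preserves (M2) and adds $u$ to $\eta$. Hence the set $\Theta$ of attainable moments is open. Let $\Theta_f\subset\Theta$ be the set on which (1) is feasible, and call a law *feasible* if $\theta\in\Theta_f$.

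The learners $\hat\pi,\hat\eta$ satisfy the conditions of KMZ.

- **(B1)** They are trained on the last $n$ observations.
- **(B2)** $\epsilon\le\hat\pi\le1-\epsilon$.
- **(B3)** $\|\hat\pi-\pi\|_2+\|\hat\eta-\eta\|_2=o_{\mathbb P}(1)$ at every law in the model.

Such learners always exist, since truncated nearest-neighbor regression is universally consistent (Stone 1977). Put $r_n=\|\hat\pi-\pi\|_2\|\hat\eta-\eta\|_2$, which is the product used by KMZ up to constants. The doubly robust estimator is
$$
\hat\theta=\mathbb P_n\Big[\frac{\mathbb 1(A=a)}{\hat\pi(X)}\{\Phi(Y)-\hat\eta(X)\}+\hat\eta(X)\Big].
$$
Its conditional bias is $\mathbb P\{(\pi/\hat\pi-1)(\eta-\hat\eta)\}$, so
$$
\|\hat\theta-\theta\|\le r_n/\epsilon+O_{\mathbb P}(n^{-1/2}).\tag{3}
$$
The estimator of KMZ is $g(\hat\theta)$. We call $g$ *calm* at $\theta_0$ if $\|g(\theta)-g(\theta_0)\|=O(\|\theta-\theta_0\|)$ as $\theta\to\theta_0$ within its domain.

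**Proposition 2.1.** *Under (2), $g$ is discontinuous at $\theta\in\Theta_f$ if the slack is zero and at least two outcomes share the largest mean. At every other point of $\Theta_f$ it is calm.*

**Example 2.1.** Let $q^\circ$ be a density, bounded above and away from zero, under which the outcomes are i.i.d. with mean $r_{\min}$. Let $\theta^\circ$ be its moments. Let $v\in\mathbb R^p$ have mean coordinates $(1,-3,\dots,-3)$ and all other coordinates zero. At $\theta^\circ+\tau v$, for small $\tau>0$, the slack is $\tau$ and the floor reads $w_1\ge3/4$. Thus
$$
g_1(\theta^\circ)=1/k\le1/2,\qquad g_1(\theta^\circ+\tau v)\ge3/4.\tag{4}
$$
At $\theta^\circ$ the plug-in fails even with the true nuisance functions. Indeed, $\sqrt n(\hat m^a-m^a)$ has a nondegenerate normal limit, so the estimated program is infeasible with positive limiting probability. Theorem 3.1 of KMZ therefore needs either a further hypothesis or a different estimator.

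**Notation.** $\mathbb P_n$ averages over the first $n$ observations. The Euclidean or Frobenius norm is $\|\cdot\|$, and the $L_2$ norm under the covariate law is $\|\cdot\|_2$. An estimator is any measurable, possibly randomized, function of all $2n$ observations. Consistency means convergence in probability at each fixed law.

## 3 Estimation and Inference

### 3.1 A Necessary and Sufficient Condition

Whether a different estimator can succeed depends on one functional of the design,
$$
J(G)=\mathbb E_G\{1/\pi(X)\}.
$$
We give $\mathcal G$ the topology of convergence in distribution.

**Theorem 3.1.** *Under (M1)–(M2), the following are equivalent.*

**(a)** *Under the default constraints, some estimator of $w^*$ is consistent at every feasible law in $\mathcal P(\mathcal G)$.*

**(b)** *For every program (1) and all learners satisfying (B1)–(B3), some estimator satisfies*
$$
\|\tilde w_n-w^*\|=O_{\mathbb P}(r_n\vee n^{-1/2})
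$$
*at every feasible law in $\mathcal P(\mathcal G)$. Moreover, $\sqrt n(\tilde w_n-w^*)$ has a centered, possibly degenerate, normal limit at every such law where $r_n=o_{\mathbb P}(n^{-1/2})$.*

**(c)** *There is a statistic $\hat J_n$ of the covariates and treatments such that, for every $G\in\mathcal G$,*
$$
\hat J_n\to J(G)\ \text{in probability},\qquad \mathbb P\{\hat J_n\ge J(G)\}\to1.
$$

**(d)** *$\mathcal G$ is a countable union of relatively closed sets, and the restriction of $J$ to each is continuous.*

So consistency for the default program already implies the doubly robust rate for every program (1). It also yields pointwise asymptotic normality without the linear independence and strict complementarity conditions of KMZ's Theorem 3.2.

The role of $J$ comes from the identity
$$
J(G)-\mathbb P\Big\{\frac2{\hat\pi}-\frac{\mathbb 1(A=a)}{\hat\pi^2}\Big\}
=\mathbb P\Big\{\frac{(\hat\pi-\pi)^2}{\pi\hat\pi^2}\Big\}.\tag{5}
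$$
An upper bound on $J$ bounds the learner's error, and so supplies a regularization level. The converse is less evident: any consistent allocation rule, however constructed, implies that such a bound exists.

**Corollary 3.1.** *Assume (M1)–(M2).*

1. *Conditions (a)–(d) hold if the propensity scores lie in a countable union of compact subsets of $L_2(\nu)$.*
2. *Let $X$ be uniform on $[0,1]$, and let $\pi$ range over all measurable functions into a known nonempty set $V\subset[\epsilon,1-\epsilon]$. Then (a)–(d) hold if and only if $V$ has at most two elements.*
3. *Let $X\sim\nu$, and let $\pi$ range over a closed convex set $\Pi\subset L_2(\nu)$. Then (a)–(d) hold if and only if $\Pi$ is compact.*

Part 1 covers Hölder propensity scores on a cube, with unknown exponent and radius. Continuity alone does not suffice. For $X$ uniform on the circle, part 3 rules out the class of functions $\frac12+\sum_{j\ge1}c_j\cos(jx)$ with $\sum_j|c_j|\le\frac14$.

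### 3.2 A Lower Bound at a Fixed Law

In the noncompact convex case, a consistent estimator can be made to report a false nearby value infinitely often. This happens at every value of the moments, degenerate or not.

**Theorem 3.2.** *Assume (M1)–(M2), with $X\sim\nu$ and $\pi$ ranging over a closed, convex, noncompact set $\Pi\subset L_2(\nu)$. Fix learners satisfying (B1)–(B3). Let $\theta_j\to\theta_0$ in $\Theta$ with $\theta_j\ne\theta_0$, and let $\zeta_j>0$ be arbitrary. Suppose that, for each $j\ge1$, a statistic $S_n$ converges in probability to a vector $s_j$ at every law with moments $\theta_j$.*

*Then there are one law $\mathbb P$ in the model with moments $\theta_0$, and increasing sequences $j_l,n_l$, such that with probability tending to one,*
$$
\|S_{n_l}-s_{j_l}\|\le\zeta_{j_l},\qquad
C^{-1}\|\theta_{j_l}-\theta_0\|\le r_{n_l}\le C\|\theta_{j_l}-\theta_0\|.
$$
*Here $C$ depends only on $\epsilon$, and $\sqrt{n_l}\,\|\theta_{j_l}-\theta_0\|\to\infty$.*

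The quantity $r_{n_l}$ is the actual error product of the given learners, trained on data from $\mathbb P$.

**Corollary 3.2.** *Take the model and learners of Theorem 3.2, any program (1), and any set $\Theta'\subset\Theta_f$. Restrict $g$ to $\Theta'$, and consider the laws with moments in $\Theta'$.*

1. *A consistent estimator of $w^*$ exists if and only if $g$ is continuous.*
2. *An estimator with error $O_{\mathbb P}(r_n\vee n^{-1/2})$ at every law exists if and only if $g$ is calm at every point.*
3. *If $\limsup_{\theta\to\theta_0}\|g(\theta)-g(\theta_0)\|/\|\theta-\theta_0\|>0$, no consistent estimator has error $o_{\mathbb P}(r_n\vee n^{-1/2})$ at all laws with moments $\theta_0$.*

In this model, the rate of KMZ is thus attainable exactly when deterministic stability of the program already implies it.

### 3.3 The Cost under Smoothness

Smoothness permits consistency at degenerate laws, but that consistency harms estimation at nearby regular laws. Let $X$ be uniform on $[0,1]^d$. Let $\mathcal P_s$ consist of the laws satisfying $\epsilon\le\pi\le1-\epsilon$ and (M2) for which $\pi$ and $\eta$ have finite $s$-Hölder norm.

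Call $\mathbb P_0\in\mathcal P_s$ a *smooth tied law* if its moments are $\theta^\circ$ and $\pi,\eta\in C^\infty([0,1]^d)$. For small $\tau>0$, obtain $\mathbb P_\tau$ by adding $\tau v^\top T$ to its outcome density. This law is equally smooth and has slack $\tau$.

**Theorem 3.3.** *Take the default constraints, $0<s<d/4$, and $\delta_n=n^{-4s/(4s+d)}$.*

1. *Let $\tilde w_n$ be consistent at every feasible law in $\mathcal P_s$. For each $\alpha\in(0,1)$ there is a smooth tied law such that, for all $0<\tau_n=o(\delta_n)$,*
$$
\liminf_n\ \mathbb P_{\tau_n}\big(\|\tilde w_n-w^*(\mathbb P_{\tau_n})\|\ge1/8\big)\ge\alpha.
$$
2. *If $\tau_n\to0$ and $\tau_n/\delta_n\to\infty$, some estimator is consistent at every feasible law in $\mathcal P_s$ and also along $\mathbb P_{\tau_n}$ for every smooth tied law.*

The proof also shows that the plug-in, with series learners, is consistent along these laws whenever $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Since $\delta_n\gg n^{-1/2}$, every repair gives up a polynomial range of slacks that the plug-in handles.

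## 4 Calibration of $\widehat\Sigma^a$

KMZ adapt the shrinkage of Ledoit and Wolf (2004) to the covariance estimate $\widehat\Sigma^a$ computed from $\hat\theta$. Their oracle $\Sigma_S^*$ has the form $\rho c\,\mathbb I+(1-\rho)\widehat\Sigma^a$, with $(\rho,c)$ minimizing expected squared Frobenius loss given the training sample. Their Theorem 4.1 approximates this oracle to order $r_n\vee n^{-1/2}$. The unshrunk estimator has error of the same order, so it is natural to seek a better guarantee.

**Theorem 4.1.** *Take the model and learners of Theorem 3.2, and let $\widetilde\Sigma_n$ be any consistent estimator of $\Sigma^a$. For every $\theta_0\in\Theta$ there are a law with moments $\theta_0$ and a subsequence along which, in probability,*
$$
\frac{\|\widetilde\Sigma_n-\Sigma^a\|}{\|\widehat\Sigma^a-\Sigma^a\|}\to1,\qquad \sqrt n\,r_n\to\infty.
$$
*Along this subsequence, both errors lie between constant multiples of $r_n$ with probability tending to one.*

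If $\Sigma^a$ is a multiple of the identity, the oracle has zero loss and equals $\Sigma^a$. At the law in Theorem 4.1, $\widetilde\Sigma_n$ then recovers a vanishing fraction of the oracle's gain along the subsequence. In this model, no consistent estimator, linear or nonlinear, can improve the oracle approximation of KMZ from $O_{\mathbb P}$ to $o_{\mathbb P}$.

## 5 Discussion

For the default program, the rate stated by KMZ is correct when the slack is positive, by Proposition 2.1 and (3). Extending it to all feasible laws requires a different estimator and is possible exactly under condition (c).

Tolerating a vanishing violation of the floor does not help. At a fixed law, allocations in the simplex with vanishing shortfall and vanishing excess objective converge to $w^*$, by compactness and uniqueness. The impossibility results therefore apply to that goal too.

The guarantees in Theorem 3.1(b) are pointwise and do not give uniformly valid confidence sets. The necessity of (c) uses unrestricted outcome regressions. We have not characterized models that restrict both nuisance functions, or allowed $k$ to grow.

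## References

Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Devroye, L. and Lugosi, G. (2002). Almost sure classification of densities. *J. Nonparametr. Stat.* 14.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Ermakov, M. (2017). On consistent hypothesis testing. *J. Math. Sci.* 225.

Harrach, B., Jahn, T. and Potthast, R. (2020). Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. *Numer. Math.* 145.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

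Kim, K. (2025). Semiparametric inference for counterfactual regression under intervention-driven shift. arXiv:2504.02694.

Kim, K., Mishler, A. and Zubizarreta, J. R. (2022). Counterfactual mean-variance optimization. arXiv:2209.09538.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

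Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Robinson, S. M. (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.* 14.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.

Voronin, A. (2025). Linear programming approach to partially identified econometric models. arXiv preprint.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

**Extra notation.** In all constructions, the outcome under the other treatment has law $Q$. A law then has density $f\pi q$ on $\{A=a\}$ and $f(1-\pi)$ on $\{A\ne a\}$, relative to $\Lambda=Q\otimes\text{counting}\otimes\nu$. Uniformly bounded functions converge *weakly* if their integrals against every $L_1$ function converge. It suffices to check this on a set with dense span in $L_1$. Under (M1), convergence of designs in distribution is therefore the same as weak convergence of $f$ and $f\pi$.

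**Lemma A.1.** *If uniformly bounded densities $p_i$ converge weakly to $p$, then the probability of any event determined by a fixed number of observations converges.*

*Proof.* For $N$ observations, the integrals of $p_i^{\otimes N}$ against product functions converge. Product functions have dense span in $L_1(\Lambda^N)$, and the $p_i^{\otimes N}$ are uniformly bounded. Hence the integrals of every bounded measurable function converge. This covers randomized events as well. ∎

**Lemma A.2.** *For each program (1) there is a measurable rule $\tilde w(\hat\theta,t)$ with the following property. Suppose $\theta\in\Theta_f$, $t_n\to0$ in probability, and $\mathbb P(\|\hat\theta-\theta\|<t_n)\to1$. Then $\tilde w(\hat\theta,t_n)=F_\theta(\hat\theta)$ with probability tending to one, where $F_\theta$ is $C^1$ near $\theta$ and $F_\theta(\theta)=g(\theta)$.*

*Proof.* By the Tarski–Seidenberg theorem, $g$ is semialgebraic on the subset of $\mathbb R^p$ where $\Sigma^a\succ0$ and (1) is feasible. We use the following stratification theorem (van den Dries and Miller 1996, Section 4). The domain of a semialgebraic map has a finite partition into semialgebraic embedded $C^2$ manifolds, on each of which the map is $C^2$. The partition can be chosen so that a stratum meeting the closure of another has smaller dimension.

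Among strata at distance less than $t$ from $\hat\theta$, select the first of least dimension. Apply $g$ to its nearest point to $\hat\theta$. Return zero if there is no such stratum or no unique nearest point.

Let $\mathcal M$ be the stratum containing $\theta$. With probability tending to one, $\mathcal M$ is a candidate and no stratum at positive distance from $\theta$ is a candidate. Every other candidate then has $\theta$ in its closure, and so has larger dimension. Thus $\mathcal M$ is selected. The nearest-point map onto an embedded $C^2$ manifold is well defined and $C^1$ near each of its points. Its composition with $g$ is $F_\theta$. ∎

### A.1 Proof of Proposition 2.1

Write the floor as $b^\top w\ge0$ with $b=m-r_{\min}\mathbf 1$, dropping the superscript $a$.

*Positive slack.* Suppose $b_i>0$. We prove calmness with $(\Sigma,m,b)$ treated as separate parameters. Let $w'$ solve a nearby problem $(\Sigma',m',b')$, with multiplier $\gamma'\ge0$ for the floor. Then $\gamma'b'^\top w'=0$ and
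$$
(\Sigma'w'-\lambda m'-\gamma'b')^\top(w-w')\ge0
$$
for all $w$ in the simplex. Taking $w=e_i$ shows that $\gamma'$ is locally bounded.

The same conditions say that $w'$ solves the original problem with $z^\top w$ added to the objective and with floor $b^\top w\ge z_0$, where
$$
z=(\Sigma'-\Sigma)w'-\lambda(m'-m)-\gamma'(b'-b),\qquad z_0=(b-b')^\top w'.
$$
By the optimality conditions, the graph of the solution as a function of $(z,z_0)$ is a finite union of polyhedra. A map with such a graph is calm (Robinson 1981, Proposition 1). Since $(z,z_0)$ is of the order of the perturbation, the claim follows.

*Zero slack.* If $m_i$ is the unique largest mean, then $g(\theta)=e_i$. Put $\Delta=\min_{j\ne i}|b_j|>0$. Every feasible point $w'$ of a nearby problem satisfies $\Delta(1-w_i')\le-b^\top w'\le\|b'-b\|$, which gives calmness.

If $m_i=m_j=r_{\min}$ with $i\ne j$, slightly lowering all means except $m_i$ leaves only $e_i$ feasible. The same holds for $e_j$, so $g$ is discontinuous. ∎

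### A.2 Proof of Theorem 3.1

**(a) ⇒ (d).** Completing the square gives
$$
J(G)=\sup_b\ \mathbb E_G\{2b(X)-\mathbb 1(A=a)b(X)^2\},
$$
where $b$ ranges over bounded measurable functions. Thus $J$ is lower semicontinuous. Its values lie in $I=[1,1/\epsilon]$.

For $(G,t)\in\mathcal G\times I$, let $\mathbb P_{G,t}$ have design $G$ and outcome density
$$
q_{G,t}(y\mid x)=q^\circ(y)+\kappa\Big\{t-\frac1{\pi(x)}\Big\}v^\top T(y).
$$
For a small fixed $\kappa>0$, all these densities satisfy (M2) with common bounds. The moments are
$$
\theta(\mathbb P_{G,t})=\theta^\circ+\kappa\{t-J(G)\}v.\tag{6}
$$
The inverse propensity score cancels from the observed density on $\{A=a\}$, which equals
$$
f\pi\,q^\circ+\kappa\,(t\,f\pi-f)\,v^\top T.
$$
Hence the observed density is weakly continuous in $(G,t)$, whether or not $J$ is continuous.

Let $\tilde w_n$ be as in (a). By Lemma A.1, the sets
$$
F_N=\big\{(G,t):\ \mathbb P_{G,t}(\tilde w_{n,1}\le5/8)\ge1/2\ \text{ for all }n\ge N\big\}
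$$
are closed in $\mathcal G\times I$. By (4), (6) and consistency, each point $(G,J(G))$ lies in some $F_N$. For the same reasons, no point with $t>J(G)$ lies in any $F_N$.

Put $\mathcal G_N=\{G:(G,J(G))\in F_N\}$. These sets cover $\mathcal G$. Suppose $G_i\in\mathcal G_N$ and $G_i\to G\in\mathcal G$, and let $t$ be any subsequential limit of $J(G_i)$. Closedness gives $(G,t)\in F_N$, so $t\le J(G)$. Lower semicontinuity gives $t\ge J(G)$. Therefore $G\in\mathcal G_N$ and $J(G_i)\to J(G)$, which proves (d).

**(d) ⇒ (c).** Let $C_1,C_2,\dots$ enumerate a countable algebra generating the Borel sets of $\mathbb R^d\times\{0,1\}$. The metric
$$
D(G,G')=\sum_i2^{-i}|G(C_i)-G'(C_i)|
$$
induces the topology of $\mathcal G$. The empirical design $G_n$ satisfies $\mathbb E D(G_n,G)\le n^{-1/2}$.

Let $\mathcal G_1,\mathcal G_2,\dots$ be the sets in (d), and let $\mathcal B_n$ be the open $D$-ball of radius $n^{-1/4}$ about $G_n$. Let $\hat N$ be the first index for which $\mathcal G_{\hat N}$ meets $\mathcal B_n$, and set
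$$
\hat J_n=\sup\{J(G'):G'\in\mathcal G_{\hat N}\cap\mathcal B_n\}.
$$
If no index exists, set $\hat J_n=1/\epsilon$. This statistic is measurable because the distance from $G_n$ to any fixed set is measurable.

Let $N$ be the first index with $G\in\mathcal G_N$. The finitely many earlier sets are at positive distance from $G$. Hence, with probability tending to one, $G\in\mathcal B_n$ and $\hat N=N$. On that event,
$$
J(G)\le\hat J_n\le\sup\{J(G'):G'\in\mathcal G_N,\ D(G',G)<2n^{-1/4}\}.
$$
The right side tends to $J(G)$ by continuity on $\mathcal G_N$.

**(c) ⇒ (b).** Define $t_n>0$ by
$$
t_n^2=\Big[\hat J_n-\mathbb P_n\Big\{\frac2{\hat\pi}-\frac{\mathbb 1(A=a)}{\hat\pi^2}\Big\}\Big]_++n^{-1/4}.
$$
By (B1)–(B2), replacing $\mathbb P_n$ by $\mathbb P$ changes this expression by $O_{\mathbb P}(n^{-1/2})$. The right side of (5) lies between $\|\hat\pi-\pi\|_2^2$ and $\epsilon^{-3}\|\hat\pi-\pi\|_2^2$. Consequently $t_n\to0$ in probability, and
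$$
\mathbb P\big(t_n\ge\|\hat\pi-\pi\|_2\vee n^{-1/8}\big)\to1.
$$
Now (3) and (B3) give $\|\hat\theta-\theta\|=o_{\mathbb P}(t_n)$, so Lemma A.2 applies. The rate follows from (3), because $F_\theta$ is locally Lipschitz.

By (B2)–(B3), the summand defining $\hat\theta$ converges in $L_2(\mathbb P)$, in probability, to the summand with the true nuisance functions. If $r_n=o_{\mathbb P}(n^{-1/2})$, the conditional Chebyshev inequality and the central limit theorem show that $\sqrt n(\hat\theta-\theta)$ has a centered normal limit. The delta method applied to $F_\theta$ completes the argument.

**(b) ⇒ (a).** Apply (b) to the default constraints with universally consistent learners. ∎

### A.3 Proof of Theorem 3.2

Since $\Pi$ is bounded, closed, convex and noncompact, it contains a sequence $\pi^{(i)}$ converging weakly to some $\pi^\infty\in\Pi$, with
$$
\|\pi^{(i)}-\pi^\infty\|_2\to\Delta\in(0,1].
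$$
Choose a density $q_0(y)$ with moments $\theta_0$, bounded above and away from zero. Write $(\pi,u)$ for the law with propensity score $\pi$ and outcome density $q_0+u(x)^\top T$. For some $\kappa\in(0,1)$, this law lies in the model whenever $\pi\in\Pi$ and $\|u\|_\infty\le\kappa$. Its regression function is $\theta_0+u$, and its moments are $\theta_0+\int u\,d\nu$.

We construct laws $(\pi_l,u_l)$ with $\int u_l\,d\nu=0$. Start with any $\pi_0\in\Pi$, with $u_0=0$, and with $\beta_1=\kappa/2$. Stage $l$ changes each function by at most $\beta=\beta_l$ in supremum norm.

**Step 1: move the moments.** Choose $j_l>j_{l-1}$ so large that $\xi=\theta_{j_l}-\theta_0$ satisfies $\|\xi\|\le\epsilon\Delta^2\beta^2/4$. The law
$$
\mathbb P'=(\pi',u')=\big((1-\beta)\pi_{l-1}+\beta\pi^\infty,\ u_{l-1}+\xi\big)
$$
has moments $\theta_{j_l}$. Choose $n_l>n_{l-1}$, with $\sqrt{n_l}\|\xi\|\ge l$, so large that the event
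$$
E_l=\big\{\|S_{n_l}-s_{j_l}\|\le\zeta_{j_l},\ \ \|\hat\pi-\pi'\|_2\le\|\xi\|,\ \ \|\hat\eta-\theta_0-u'\|_2\le\|\xi\|\big\}
$$
has $\mathbb P'$-probability greater than $1-2^{-l}$. This is possible by (B3) and the hypothesis on $S_n$.

**Step 2: restore the moments undetectably.** Put $h_i=\beta(\pi^{(i)}-\pi^\infty)$. By convexity, $\pi'+h_i\in\Pi$. Define
$$
c_i=-\int\frac{h_i}{\pi'+h_i}\,d\nu=\int\frac{h_i^2}{\pi'(\pi'+h_i)}\,d\nu-\int\frac{h_i}{\pi'}\,d\nu.
$$
The last integral tends to zero. So for large $i$,
$$
\tfrac12\beta\Delta\le\|h_i\|_2\le2\beta\Delta,\qquad \tfrac12\beta^2\Delta^2\le c_i\le2\epsilon^{-2}\beta^2\Delta^2.\tag{7}
$$
Consider the law
$$
\Big(\pi'+h_i,\ \ u'+\frac{h_i}{c_i(\pi'+h_i)}\,\xi\Big).\tag{8}
$$
Its second component integrates to zero. By (7), that component differs from $u_{l-1}$ by at most $\|\xi\|\{1+2/(\epsilon\Delta^2\beta)\}\le\beta$. Its first component differs from $\pi_{l-1}$ by at most $\beta$.

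Let $q'$ be the outcome density of $\mathbb P'$. The observed density of (8) is
$$
\pi'q'+h_i\big(q'+\xi^\top T/c_i\big)\ \text{ on }\{A=a\},\qquad 1-\pi'-h_i\ \text{ on }\{A\ne a\}.
$$
It converges weakly to the density of $\mathbb P'$ as $i\to\infty$. By Lemma A.1, we can fix $i$ so that (7) holds and $E_l$ has probability greater than $1-2^{-l}$ under (8). Call this law $(\pi_l,u_l)$, and set
$$
\beta_{l+1}=\tfrac12\min\{\beta_l,\ \|\xi\|,\ 2^{-l}/n_l\}.
$$

**Step 3: pass to the limit.** Since $\sum_l\beta_l\le\kappa$, all these laws lie in the model. The functions converge uniformly to a pair $(\pi,u)$ with $\pi\in\Pi$, $\|u\|_\infty\le\kappa$ and $\int u\,d\nu=0$. Let $\mathbb P$ be the corresponding law.

The total change after stage $l$ is at most $\min\{\|\xi\|,2^{-l}/n_l\}$, where $\xi$ is the vector chosen at that stage. The laws of $2n_l$ observations under $\mathbb P$ and $(\pi_l,u_l)$ therefore differ by $O(2^{-l})$ in total variation. Hence $\mathbb P(E_l)\to1$.

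On $E_l$, with the stage-$l$ quantities, the triangle inequality gives
$$
\big|\,\|\hat\pi-\pi\|_2-\|h_i\|_2\big|\le2\|\xi\|,\qquad
\Big|\,\|\hat\eta-\eta\|_2-\frac{\|h_i/\pi_l\|_2}{c_i}\|\xi\|\Big|\le2\|\xi\|.
$$
We have $\beta_l\to0$ and $\|\xi\|=O(\beta_l^2)$. By (7), for large $l$ the two errors are therefore of order $\beta_l\Delta$ and $\|\xi\|/(\beta_l\Delta)$, with constants depending only on $\epsilon$. Their product is of order $\|\xi\|$. ∎

### A.4 Proofs of Corollary 3.2, Corollary 3.1 and Theorem 4.1

*Corollary 3.2.* For sufficiency, enumerate a countable dense subset of $\Theta'$. Let $\bar\theta$ be its first point within $\operatorname{dist}(\hat\theta,\Theta')+1/n$ of $\hat\theta$. Then $\|\bar\theta-\theta\|\le2\|\hat\theta-\theta\|+1/n$. By (3), $g(\bar\theta)$ is consistent under continuity and attains the rate under calmness.

For the remaining claims, let $\tilde w_n$ be consistent. Choose $\theta_j\to\theta_0$ in $\Theta'$ witnessing discontinuity, failure of calmness, or the positive upper limit, respectively. Apply Theorem 3.2 with $S_n=\tilde w_n$, $s_j=g(\theta_j)$ and $\zeta_j=\frac12\|g(\theta_j)-g(\theta_0)\|$. With probability tending to one,
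$$
\|\tilde w_{n_l}-g(\theta_0)\|\ge\tfrac12\|g(\theta_{j_l})-g(\theta_0)\|,\qquad
r_{n_l}\vee n_l^{-1/2}\le C\|\theta_{j_l}-\theta_0\|.
$$
All three claims follow. ∎

*Corollary 3.1, part 1.* Let $\mathcal G_N$ consist of the designs in $\mathcal G$ with a version of $\pi$ in the $N$th compact set. Suppose $G_i\in\mathcal G_N$ converges to $G\in\mathcal G$. Every subsequence has a further subsequence along which $\pi_i\to\pi'$ in $L_2(\nu)$, with $\pi'$ in that compact set. Since $f_i\to f$ weakly and boundedly, $f_i\pi_i\to f\pi'$ weakly. Thus $\pi'$ is a propensity score for $G$, and $\int f_i/\pi_i\,d\nu\to\int f/\pi'\,d\nu$. This proves (d).

*Part 2.* If $V$ has at most two elements, $1/\pi$ is a known affine function of $\pi$. Then $J$ is affine in $\mathbb P(A=a)$, and hence continuous.

Suppose instead that $V$ contains $p_1<p_2<p_3$ and that (d) holds. The functions with values in $\{p_1,p_2,p_3\}$ form a complete metric space under the $L_2$ distance. By Baire's theorem, one of the closed sets in (d) contains a ball of this space.

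Change the ball's center to $p_2$ on a sufficiently short interval. Then replace this constant by increasingly rapid periodic alternations of $p_1$ and $p_3$ with average $p_2$. The resulting functions stay in the ball and converge weakly to the modified center. By strict convexity of $1/p$, their values of $J$ exceed its value by a fixed positive amount. This contradicts (d).

*Part 3.* The compact case is covered by part 1. In the noncompact case, (a) fails by (4) and Corollary 3.2. ∎

*Theorem 4.1.* Fix a symmetric matrix $H$ of norm one. For large $j$, let $\theta_j$ have the same mean as $\theta_0$ and covariance $\Sigma^a(\theta_0)+H/j$. Apply Theorem 3.2 to $S_n=(\widetilde\Sigma_n,\widehat\Sigma^a)$ with $\zeta_j=j^{-2}$. With probability tending to one, both estimators lie within $j_l^{-2}$ of $\Sigma^a(\theta_0)+H/j_l$. Moreover $r_{n_l}$ is of order $1/j_l$, and $\sqrt{n_l}/j_l\to\infty$. ∎

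### A.5 Proof of Theorem 3.3

Partition $[0,1]^d$ into $M\asymp n^{2d/(4s+d)}$ equal dyadic cubes. Then
$$
M^{-2s/d}\asymp\sqrt M/n\asymp\delta_n.\tag{9}
$$

**Part 1.** For scalar $u$, let $(\pi,u)$ now denote the law with outcome density $q^\circ+u(x)v^\top T$. Take the Banach space obtained by closing the smooth pairs with $\int u=0$ in the $s$-Hölder norm. Let $\mathcal O$ be its open subset on which $\|\pi-\frac12\|_\infty<\frac12-\epsilon$ and $\|u\|_\infty<\kappa$, for a small $\kappa>0$.

All laws in $\mathcal O$ belong to $\mathcal P_s$ and have moments $\theta^\circ$. By consistency, the relatively closed sets
$$
F_N=\big\{(\pi,u)\in\mathcal O:\ \mathbb P(\tilde w_{n,1}\le5/8)\ge\alpha\ \text{ for all }n\ge N\big\}
$$
cover $\mathcal O$. By Baire's theorem and the density of smooth pairs, some $F_N$ contains a ball about a smooth pair $(\pi_0,u_0)$. This pair is our $\mathbb P_0$.

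Let $\psi$ be a nonzero smooth function with $|\psi|\le1$, supported in the open unit cube and odd under $x_1\mapsto1-x_1$. Let $\psi_1,\dots,\psi_M$ be its rescaled copies on the cubes. For signs $\omega\in\{-1,1\}^M$, put $h_\omega=\beta\sum_j\omega_j\psi_j$. Choose $\beta>0$ so that
$$
\int\frac{h_\omega^2}{1-h_\omega^2}=\tau_n.
$$
The integral does not depend on $\omega$, and $\beta^2\asymp\tau_n$. Oddness gives $\int h_\omega/(1+h_\omega)=-\tau_n$. Hence the smooth pair
$$
\Big(\pi_0(1+h_\omega),\ \ u_0+\tau_n+\frac{h_\omega}{1+h_\omega}\Big)\tag{10}
$$
has moments $\theta^\circ$. Its Hölder distance from $(\pi_0,u_0)$ is $O(\beta M^{s/d})$, which tends to zero by (9). For large $n$, every law (10) lies in $F_N$.

The likelihood ratio of (10) to $\mathbb P_{\tau_n}$ is $1+h_\omega(X)R(Z)$, where
$$
R=1+v^\top T/q_{\tau_n}\ \text{ on }\{A=a\},\qquad R=-\pi_0/(1-\pi_0)\ \text{ on }\{A\ne a\},
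$$
and $q_{\tau_n}$ is the outcome density of $\mathbb P_{\tau_n}$. The function $R$ is uniformly bounded and has conditional mean zero given $X$. Put $\gamma_j=\beta^2\,\mathbb E_{\tau_n}(\psi_j^2R^2)=O(\beta^2/M)$.

For the uniform mixture over $\omega$ of the laws of $2n$ observations, the chi-squared divergence from $\mathbb P_{\tau_n}^{2n}$ satisfies
$$
1+\chi^2=\mathbb E_{\omega,\omega'}\Big(1+\sum_j\omega_j\omega_j'\gamma_j\Big)^{2n}
\le\exp\Big(2n^2\sum_j\gamma_j^2\Big)=\exp\{O(\tau_n^2/\delta_n^2)\}\to1.
$$
Thus $\mathbb P_{\tau_n}(\tilde w_{n,1}\le5/8)\ge\alpha-o(1)$. By (4), $w_1^*(\mathbb P_{\tau_n})\ge3/4$, which proves part 1.

**Part 2.** Let $W=\mathbb 1(A=a)(1,\Phi(Y))$ and $\varphi=\mathbb E(W\mid X)=(\pi,\pi\eta)$. From the training sample, form the orthogonal series estimator $\hat\varphi$, using piecewise polynomials of degree $d$ on $M_0\asymp n^{1/2}$ dyadic cubes. Its integrated variance is $O(M_0/n)$. It is therefore consistent on $\mathcal P_s$. Along any family $\mathbb P_{\tau_n}$, whose regression functions have uniformly bounded derivatives of each order, it satisfies $\|\hat\varphi-\varphi\|_2^2=O_{\mathbb P}(n^{-1/2})$.

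Obtain $\hat\pi$ by truncating the first coordinate of $\hat\varphi$ to $[\epsilon,1-\epsilon]$. Obtain $\hat\eta$ by dividing the remaining coordinates by $\hat\pi$. For a known constant $C_0=C_0(k,\epsilon)$, (3) becomes
$$
\|\hat\theta-\theta\|\le C_0\|\hat\varphi-\varphi\|_2^2+O_{\mathbb P}(n^{-1/2}).\tag{11}
$$

Let $\mathsf K$ be the projection kernel for piecewise polynomials of degree $d$ on the finer partition into $M$ cubes. Its range contains $\hat\varphi$. Put $U_t=W_t\,\mathsf K(X_t,\cdot)$ and
$$
\hat D=\frac1{n(n-1)}\sum_{1\le t\ne t'\le n}\langle U_t-\hat\varphi,\ U_{t'}-\hat\varphi\rangle_{L_2}.
$$
Given the training sample, its mean is $D=\|\mathsf K\varphi-\hat\varphi\|_2^2$. Since $W$ is bounded, the covariance operator $\Gamma$ of $U_t$ has norm $O(1)$ and rank $O(M)$. The conditional variance of $\hat D$ is therefore at most
$$
\frac{4\|\Gamma\|_{\rm op}D}{n}+\frac{2\operatorname{tr}\Gamma^2}{n(n-1)}=O_{\mathbb P}(\delta_n^2).
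$$
Also $\|\varphi-\mathsf K\varphi\|_2^2=O(M^{-2s/d})$. Pythagoras' identity and (9) give
$$
\|\hat\varphi-\varphi\|_2^2=\hat D+O_{\mathbb P}(\delta_n).\tag{12}
$$
Both (11) and (12) hold at fixed laws in $\mathcal P_s$ and along $\mathbb P_{\tau_n}$.

Set $t_n=C_0\hat D_++\sqrt{\delta_n\tau_n}$. Return $g(\hat\theta)$ if it is defined and $\max_i\hat m_i^a-r_{\min}>t_n$. Otherwise return the rule of Lemma A.2.

At a fixed feasible law, (11) and (12) verify the hypotheses of that lemma. If the slack is zero, its rule is used with probability tending to one. If the slack is positive, the plug-in is used, and it is consistent by Proposition 2.1.

Along $\mathbb P_{\tau_n}$, we have $t_n=o_{\mathbb P}(\tau_n)$ and $\|\hat\theta-\theta\|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\tau_n)$. So the plug-in is used with probability tending to one. Divide the true and estimated constraint vectors, $m^a-r_{\min}\mathbf 1$ and $\hat m^a-r_{\min}\mathbf 1$, by $\tau_n$. Both programs then converge to the program with the objective of $\theta^\circ$ and the floor $w_1\ge3/4$. That program has positive slack, so by Section A.1 both solutions converge to its solution. This last argument for the plug-in needs only $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. ∎
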